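\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Winning Criteria for Games of Critical Size:\\ Arithmetic Codes and Bounded Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kraizberg proposed deciding open Gale--Stewart games of Kraft sum one by checking that certain associated codes are maximal prefix codes. We show that this criterion is false, and that it becomes true when the codes are computed in the ring of $k$-adic integers, where $k$ is the number of letters. The corrected criterion holds for every winning set of size at most one, open or not, where size is a common extension of the Kraft sum and of Hausdorff measure in dimension $1/2$. The threshold one is sharp. Our main theorem describes what the codes detect above the threshold. They correspond to \emph{arithmetic} strategies of Player 2. If the winning set has packing size at most $K$, then all but an $\varepsilon$-fraction of these strategies are either winning, or are beaten by one of boundedly many strategies of Player 1 that see boundedly many rounds ahead. The bounds do not depend on the length of the game. This is a quantitative Besicovitch projection theorem over the $k$-adic integers, and we show that it fails if the carries are omitted. We also prove a qualitative version for all winning sets of $\sigma$-finite size.
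\end{abstract}

\section{Introduction}

In a Gale--Stewart game two players take turns writing letters from an alphabet $\A$, which here has $k$ elements. Player 1 wins if the resulting infinite word lies in a given set $W$. One of the players has a winning strategy when $W$ is open \cite{GS}, and more generally when $W$ is Borel \cite{Martin}. These theorems do not say which one.

Two recent papers approach this question through the size of $W$. Bella\"iche and Rosenzweig \cite{BR} showed that Player 1 cannot win if $W$ has Hausdorff dimension below $1/2$. Kraizberg \cite{Kr} considered the open set generated by a set $Z$ of positions, and showed that Player 1 cannot win if the Kraft sum $\sum_{p\in Z}k^{-\lfloor \mathrm{len}(p)/2\rfloor}$ is below $1$. When the sum equals $1$, size no longer settles the matter. For this case \cite{Kr} attaches to $Z$ a family of codes $C_x(Z)$, and states that Player 1 wins exactly when all of them are maximal prefix codes.

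The criterion amounts to testing the game against a small algebraic family of strategies of Player 2. We ask what such a test can reveal. The family in \cite{Kr} turns out to be too weak, and the criterion fails for a binary game of two rounds. Over two letters the codewords of \cite{Kr} are $b+x\cdot a$, where $a$ and $b$ are the moves of the two players and the operations are digitwise. We evaluate the same expression in the $2$-adic integers, and do the analogous thing for every $k$. We call the resulting strategies \emph{arithmetic}.

We first prove that the arithmetic test identifies the winner of every game of size at most $1$, with no topological or measurability assumption (Theorem~\ref{thm:A}). For no $\varepsilon>0$ does it identify the winner of all games of size at most $1+\varepsilon$.

Above the threshold the test measures something else. An arithmetic strategy fails to be winning when Player 1 could defeat it if it were announced in advance. Her winning reply might depend on what the strategy does in the distant future. Our main result, Theorem~\ref{thm:C}, says that this dependence is very limited. If the packing version of the Kraft sum is at most $K$, then, with an error probability $\varepsilon$, she only needs to see $O((K/\varepsilon)^2\log(2K/\varepsilon))$ rounds ahead and to be given boundedly many letters of advice, however long the game is. Theorem~\ref{thm:B} is a version without bounds for all sets of $\sigma$-finite size.

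These results come from regarding the codes as projections of $W$, and strategies of Player 1 as Lipschitz graphs. The closest earlier work is then in geometric measure theory. Theorem~\ref{thm:B} is a counterpart of the projection theorem of Besicovitch \cite{Bes}, and its proof is a martingale form of the classical one \cite[Chapters 15 and 18]{Mat}. Proposition~\ref{prop:stable} is a counterpart of the stability theorem of Chang, D\k{a}browski, Orponen and Villa \cite{CDOV}. Theorem~\ref{thm:C} is a counterpart of D\k{a}browski's quantitative projection theorem in $\mathbb{R}^2$ \cite{Da}. From \cite{Da} and \cite{MO} we borrow the plan of attaching good directions to each point and counting bad scales. The count itself is arithmetic. It has to be, since the statement is false over $\mathbb{F}_2[[t]]$, which is the same metric measure space as $\ZZ_2$. We know of no earlier non-Archimedean versions of these theorems. A different kind of bounded lookahead, for regular winning conditions, is studied in \cite{HKT}.

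Section~\ref{sec:prelim} contains the definitions and the main statements. Section~\ref{sec:codes} treats games of size at most one, and Section~\ref{sec:finite} games of finite size. Section~\ref{sec:char} supplies two facts about characters, which are used in Section~\ref{sec:main} to prove the main theorem. Section~\ref{sec:further} discusses the hypotheses and gives an application to the $p$-adic plane.

\section{Preliminary Results}\label{sec:prelim}

\subsection{Definitions and Main Results}

Let $\A=\{0,\dots,k-1\}$ with $k\ge2$. A \emph{play} is a sequence $z=\langle a_0,b_0,a_1,b_1,\dots\rangle$ of letters. In \emph{round} $n$, Player 1 chooses $a_n$ and then Player 2 chooses $b_n$. By a \emph{position} we mean a finite sequence of complete rounds. A prefix of odd length can be replaced by its $k$ extensions, which changes neither the game nor the sum in \cite{Kr}.

We write $|p|$ for the number of rounds of $p$, $[p]$ for the set of plays extending $p$, and $z|n$ for the first $n$ rounds of $z$. The \emph{Kraft sum} of a set $Z$ of positions is $\sum_{p\in Z}k^{-|p|}$. For a set $E$ of plays let
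\[
H(E)=\lim_{N\to\infty}\ \inf\Bigl\{\sum_{p\in Z}k^{-|p|}\ :\ E\subseteq\bigcup_{p\in Z}[p],\ \ |p|\ge N\text{ for all }p\in Z\Bigr\}.
\]
Up to bounded factors, this is Hausdorff measure of dimension $1/2$ for the usual metric. It is a Borel regular outer measure.

Once Player 1 has won, her remaining moves should not count towards the size of the winning set. So let $Z(W)$ be the set of minimal positions $p$ with $[p]\subseteq W$. Let $W^\circ\subseteq W$ be obtained by keeping, inside each such $[p]$, only the plays with $a_n=0$ for all $n\ge|p|$. The rest of $W$ is kept unchanged.

\begin{definition}
The \emph{size} of $W$ is $\kappa(W)=H(W^\circ)$. The \emph{packing size} $\kappa^*(W)$ is the supremum of the Kraft sums of prefix-free sets of positions that are prefixes of plays in $W^\circ$.
\end{definition}

If $W$ has empty interior then $\kappa(W)=H(W)$. Open sets are treated in Lemma~\ref{lem:open}.

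Let $\ZZ_k=\varprojlim\ZZ/k^n\ZZ$ be the ring of $k$-adic integers, with Haar probability measure $\lambda$. A \emph{ball of level $n$} is a coset of $k^n\ZZ_k$. Let $\Omega$ be the group of all maps $x:\A\to\ZZ_k$, with Haar probability measure $\PP$. Read digit by digit, $x$ is a sequence of maps $\A\to\A$, so $\Omega$ is the parameter set used in \cite{Kr}.

\begin{definition}
For $x\in\Omega$ and a play $z$, put
\[
c_x(z)=\sum_{n\ge0}k^n\bigl(b_n+x(a_n)\bigr)\in\ZZ_k .
\]
The first $n$ digits of $c_x(z)$ depend only on $p=z|n$. They form the codeword $c_x(p)$. For $y\in\ZZ_k$, the \emph{arithmetic strategy} $\sigma_{x,y}$ of Player 2 chooses in round $n$ the unique $b_n$ that makes digit $n$ of $c_x(z)$ equal to digit $n$ of $y$.
\end{definition}

The plays consistent with $\sigma_{x,y}$ are those with $c_x(z)=y$. Thus $\sigma_{x,y}$ is winning if and only if $y\notin c_x(W)$. Probabilities of sets of arithmetic strategies always refer to $\PP\times\lambda$.

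\begin{definition}
Let $\sigma$ be a strategy of Player 2. The \emph{$m$-view} at a position $p$ is the set of positions with $|p|+m$ rounds that extend $p$ and are consistent with $\sigma$. A strategy of Player 1 \emph{with foresight $m$} chooses $a_n$ as a function of $z|n$ and of the $m$-views at $z|0,\dots,z|n$. It \emph{beats} $\sigma$ if the resulting play lies in $W$.
\end{definition}

A strategy with foresight $0$ is an ordinary strategy. We can now state the results.

\begin{theorem}\label{thm:A}
Let $W$ be any set of plays with $\kappa(W)\le1$. Player 1 has a winning strategy if and only if $c_x(W)=\ZZ_k$ for every $x\in\Omega$. Otherwise Player 2 has an arithmetic winning strategy. In particular, the game is determined.
\end{theorem}

\begin{corollary}\label{cor:A}
Let $Z$ be a finite set of positions with Kraft sum $1$. Player 1 wins the game with winning set $\bigcup_{p\in Z}[p]$ if and only if $\{c_x(p):p\in Z\}$ is a maximal prefix code for every $x\in\Omega$.
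\end{corollary}

\begin{theorem}\label{thm:B}
Let $W$ be a countable union of sets of finite size. There is a countable family of strategies of Player 1, each with finite foresight, such that almost every arithmetic strategy is either winning or is beaten by a member of the family.
\end{theorem}

The main theorem makes this uniform. It is therefore informative also for open games, where Theorem~\ref{thm:B} is trivial.

\begin{theorem}\label{thm:C}
Let $K\ge1$ and $0<\varepsilon<1$. There are integers $M=M(k,K,\varepsilon)$ and
\[
m\le C\,(K/\varepsilon)^2\log(2K/\varepsilon),
\]
with $C$ an absolute constant, such that the following holds. For every set $W$ with $\kappa^*(W)\le K$ there is a list of $k^M$ strategies of Player 1 with foresight $m$ such that, outside a set of probability at most $\varepsilon$, every arithmetic strategy is either winning or is beaten by a member of the list.
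\end{theorem}

For Borel $W$ with $\kappa^*(W)\le K$ this gives a dichotomy. Either a random arithmetic strategy is winning with probability at least $1-2\varepsilon$, or a single strategy with foresight $m$ beats it with probability at least $\varepsilon k^{-M}$.

\subsection{Simple Properties of the Codes}

The map $c_x$ sends $[p]$ onto a ball of level $|p|$. It still does so if the moves of Player 1 after $p$ are fixed. Hence $c_x(W^\circ)=c_x(W)$. Continuous images of Borel sets are analytic, and we use their measurability without further comment.

\begin{lemma}\label{lem:open}
Let $W=\bigcup_{q\in Z}[q]$. Then $\kappa(W)$ is at most the Kraft sum of $Z$, and $\kappa^*(W)$ is at most the supremum of the Kraft sums of prefix-free sets of prefixes of members of $Z$.
\end{lemma}

\begin{proof}
Let $p\in Z(W)$. By minimality, $[p]$ is covered by the sets $[q]$ with $q\in Z$ extending $p$. Applying $c_x$ shows that these $q$ have Kraft sum at least $k^{-|p|}$. Since $H(W^\circ\cap[p])\le k^{-|p|}$, the first claim follows. For the second, take a prefix-free set of prefixes of plays in $W^\circ$. Whenever some of its members extend a position $p\in Z(W)$, replace them all by $p$. By Kraft's inequality the sum does not decrease.
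\end{proof}

\begin{lemma}\label{lem:count}
For every Borel set $E$ and every $x$,
\[
\lambda(c_x(E))\le\int\#\bigl(E\cap c_x^{-1}(y)\bigr)\,d\lambda(y)\le H(E).
\]
\end{lemma}

\begin{proof}
Take covers $Z_N$ of $E$ by positions of at least $N$ rounds, whose Kraft sums tend to $H(E)$. The number of $p\in Z_N$ with $y\in c_x([p])$ has integral equal to the Kraft sum of $Z_N$, and its lower limit is at least $\#(E\cap c_x^{-1}(y))$. Apply Fatou's lemma.
\end{proof}

Two plays \emph{fork in round $j$} if their first difference is the move $a_j$ of Player 1. A \emph{cell of level $m$} is a coset of $k^m\Omega$ in $\Omega$. Let $\F_m$ be the algebra generated by these cells.

\begin{lemma}\label{lem:fork}
Suppose that $z$ and $z'$ first differ in round $j$. Then
\[
c_x(z)-c_x(z')=k^j(\beta+\Lambda(x))
\]
for some $\beta\in\ZZ_k$ and some $\ZZ_k$-linear map $\Lambda:\Omega\to\ZZ_k$.
\begin{enumerate}
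\item If the plays do not fork, then $c_x(z)\not\equiv c_x(z')\pmod{k^{j+1}}$ for every $x$.
\item If they fork, then $\Lambda$ is onto. The event $A_m=\{x:c_x(z)\equiv c_x(z')\bmod k^{j+m}\}$ lies in $\F_m$, has probability $k^{-m}$, and satisfies $\PP(A_{m+1}\mid\F_m)=k^{-1}\mathbf 1_{A_m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\beta=\sum_{n\ge j}k^{n-j}(b_n-b'_n)$ and $\Lambda(x)=\sum_{n\ge j}k^{n-j}(x(a_n)-x(a'_n))$. If $a_j=a_j'$, then $k$ divides $\Lambda(x)$ but not $\beta$. Otherwise, any $x$ with $x(a_j)-x(a_j')=1$ has $\Lambda(x)\equiv1\pmod k$. This is a unit, so $\Lambda$ is onto. It therefore carries the uniform measure on a cell of level $m$ to the uniform measure on a ball of level $m$.
\end{proof}

Given a finite Borel measure $\nu$ on plays, put
\[
f_n(x,y)=k^n\,\nu\{z: c_x(z)\equiv y \bmod k^n\}.
\]
For fixed $x$ this is a nonnegative martingale on $(\ZZ_k,\lambda)$. It starts at the total mass of $\nu$, and $f_{n+1}\le kf_n$. We write $Q=\nu\times\PP$.

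\section{Characterization via Arithmetic Codes}\label{sec:codes}

We begin with the criterion of \cite[Theorems 3.4 and 3.5]{Kr}. There $x=\langle x_0,x_1,\dots\rangle$ is a sequence of maps $\A\to\A$, and letter $n$ of the codeword is $x_n(a_n)+b_n \bmod k$.

\begin{example}
Let $Z=\{\langle a,b,0,a\rangle:a,b\in\A\}$, which has Kraft sum $1$. The codewords of \cite{Kr} are $\langle x_0(a)+b,\ x_1(0)+a\rangle$. For every $x$ they exhaust $\A^2$, which is a maximal prefix code. Nevertheless Player 2 wins, by choosing $b_1\ne a_0$.
\end{example}

The argument in \cite{Kr} overlooks that a codeword may extend the codeword of $p$ without coming from an extension of $p$. The other implication is correct, and it is the one used for the finite-index theorem of \cite{Kr}. In the example, Player 1 can answer each test only by using information from the future, as in the fixed-point processes of \cite{BW}.

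\begin{proof}[Proof of Theorem~\ref{thm:A}]
If $y\notin c_x(W)$, then $\sigma_{x,y}$ is winning. So assume that $c_x(W^\circ)=\ZZ_k$ for all $x$. We construct a winning strategy for Player 1.

Choose a Borel set $E\supseteq W^\circ$ with $H(E)\le1$, and let $\nu=H|_E$. For Borel $F\subseteq E$, the sets $c_x(F)$ and $c_x(E\setminus F)$ cover $\ZZ_k$. By Lemma~\ref{lem:count} their measures are at most $\nu(F)$ and $1-\nu(F)$. Hence
\begin{equation}\label{eq:tight}
\lambda(c_x(F))=\nu(F),\qquad \lambda\bigl(c_x(F)\cap c_x(E\setminus F)\bigr)=0 .
\end{equation}

Fix a position $p$ with $j$ rounds and two letters $a\ne a'$. Let $F$ and $F'$ be the sets of plays in $E$ that continue $p$ with $a$ and with $a'$. Let $g_n$ and $g_n'$ be the martingales associated with $\nu|_F$ and $\nu|_{F'}$. By \eqref{eq:tight}, $g_n(x,y)$ is the density of $c_x(F)$ in the ball of level $n$ around $y$, and similarly for $g_n'$. So $g_ng_n'\le1$, and $g_ng_n'\to0$ almost everywhere. On the other hand, Lemma~\ref{lem:fork} gives, for every $n\ge j$,
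\[
\iint g_ng_n'\,d\lambda\,d\PP
=k^n\int_F\int_{F'}\PP\bigl(c_x(z)\equiv c_x(z')\bmod k^n\bigr)\,d\nu(z')\,d\nu(z)
=k^j\nu(F)\nu(F').
\]
Thus $\nu(F)\nu(F')=0$, and at every position at most one move has positive measure. Let $s$ be a strategy that chooses this move whenever it exists. The plays of $W^\circ$ that are inconsistent with $s$ form an $H$-null set.

Let $z$ be any play consistent with $s$. The plays of $W^\circ$ that fork from $z$ in round $j$ are inconsistent with $s$. They can therefore be covered by sets $[q]$, where $q$ forks from $z$ in round $j$, with arbitrarily small Kraft sum. By Lemma~\ref{lem:fork}, $\PP(c_x(z)\in c_x([q]))=k^{j-|q|}$. So for almost every $x$, no play of $W^\circ$ that forks from $z$ has image $c_x(z)$. By the first part of that lemma, neither does any other play different from $z$. But $c_x(z)\in c_x(W^\circ)$. Hence $z\in W^\circ$, and $s$ is winning.
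\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:A}]
The finitely many balls $c_x([p])$, $p\in Z$, have total measure $1$. They cover $\ZZ_k$ exactly when the codewords form a maximal prefix code. Apply Lemma~\ref{lem:open} and Theorem~\ref{thm:A}.
\end{proof}

\begin{example}[The threshold is sharp]\label{ex:sharp}
In three rounds Player 2 has $k^{k+k^2+k^3}$ ways of responding, and at most $k^{3k+3}$ of them are arithmetic. Let $\sigma$ be one that is not. Let $Z_0$ consist of the three-round positions inconsistent with $\sigma$, and put
\[
Z=\bigl\{\langle0,0\rangle^i\langle0,b\rangle: i<N,\ b\ne0\bigr\}\ \cup\ \bigl\{\langle0,0\rangle^Nq:q\in Z_0\bigr\}.
\]
The Kraft sum of $Z$ is less than $1+k^{3-N}$. Player 2 wins by playing $0$ for $N$ rounds and then following $\sigma$. However, no arithmetic strategy is winning. If it survives $N$ zeros from Player 1, it continues as an arithmetic strategy, and so it allows a position of $Z_0$.
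\end{example}

\section{Games of Finite Size}\label{sec:finite}

In this section $E$ is a compact set of plays with $H(E)<\infty$, $\nu=H|_E$, and $R>0$. Let $\G$ be the set of pairs $(z,x)\in E\times\Omega$ such that
\[
\sup_nf_n(x,c_x(z))\le R\qquad\text{and}\qquad E\cap c_x^{-1}(c_x(z))=\{z\}.
\]
The second condition fails on a $\sigma$-compact set, so $\G$ is Borel. Put $G(z)=\{x:(z,x)\in\G\}$ and
\[
\theta_{j,m}(z,x)=k^{j+m}\,\nu\bigl\{z':\ z'\text{ forks from $z$ in round $j$},\ \ c_x(z')\equiv c_x(z)\bmod k^{j+m}\bigr\}.
\]
This weighs the alternatives to $a_j$ that are still available $m$ rounds later. It depends on $x$ only through its cell of level $m$.

\begin{lemma}\label{lem:alt}
For $x\in G(z)$ and all $j,m\ge0$, we have $\theta_{j,m}(z,x)\le kR\cdot\PP\bigl(G(z)^c\mid\F_m\bigr)(x)$.
\end{lemma}

\begin{proof}
Fix $z$ and $j$. By Lemma~\ref{lem:fork}, $(\theta_{j,l})_{l\ge0}$ is a martingale for $(\F_l)$. It satisfies $\theta_{j,l+1}\le k\theta_{j,l}$ and $\theta_{j,l}(z,x)\le f_{j+l}(x,c_x(z))$. Start it at time $m$ on the cell containing $x$, and stop it when it first exceeds $R$. The stopped martingale is bounded by $kR$.

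At a point of $G(z)$ it is never stopped. It is also eventually zero there, because the subsets of $E$ that define $\theta_{j,l}$ are compact and decrease to the empty set. The limit is therefore at most $kR\,\mathbf 1_{G(z)^c}$, and bounded convergence gives the claim.
\end{proof}

The next lemma is a tree version of the two-cone argument in \cite[Chapter 15]{Mat}.

\begin{lemma}\label{lem:graph}
Let $I$ be a cell of level $m$, let $\eta>0$, and let $F$ be the set of $z\in E$ such that $\theta_{j,m}(z,\cdot)\le\eta$ on $I$ for all $j$. There are a compact set $\Gamma\subseteq F$ with $\nu(F\setminus\Gamma)\le2\eta$, and a strategy with foresight $m$ that produces $z$ against $\sigma_{x,c_x(z)}$ whenever $z\in\Gamma$ and $x\in I$.
\end{lemma}

\begin{proof}
Fix $x\in I$. Say that two plays \emph{conflict in round $j$} if they fork in round $j$ and their images under $c_x$ agree modulo $k^{j+m}$. This is an open relation, and it does not depend on the choice of $x\in I$. The set $F$ is closed. Let $\Gamma$ be the compact set of plays in $F$ that conflict with no play of $F$.

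Let $z\in F\setminus\Gamma$, and let $j$ be the first round in which $z$ conflicts with some $z'\in F$. Let $V$ be the ball of level $j+m$ around $c_x(z)$. Consider $z''\in F$ with $c_x(z'')\in V$. If $z''$ differed from $z$ before round $j$, then by Lemma~\ref{lem:fork} it would fork from $z$, giving an earlier conflict. So $z''$ forks in round $j$ from $z$ or from $z'$. Therefore
\[
\nu\bigl(F\cap c_x^{-1}(V)\bigr)\le2\eta\,\lambda(V).
\]
The maximal balls $V$ arising in this way are disjoint and cover $c_x(F\setminus\Gamma)$. Summing over them gives $\nu(F\setminus\Gamma)\le2\eta$.

The strategy looks for a play of $\Gamma$ that extends a member of the current $m$-view, and copies its next move. Against $\sigma_{x,y}$ with $x\in I$, two such plays with different next moves would conflict. So the strategy follows any play of $\Gamma$ that is consistent with $\sigma_{x,y}$.
\end{proof}

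\begin{proof}[Proof of Theorem~\ref{thm:B}]
First fix $E$ and $R$ as above, and apply Lemma~\ref{lem:graph} to every cell and every rational $\eta>0$. Let $\mathcal N$ be the set of $(z,x)\in\G$ such that $z$ lies in none of the sets $\Gamma$ belonging to cells that contain $x$. The two lemmas give, for all $m$ and $\eta$,
\[
Q(\mathcal N)\le 2\eta+Q\bigl\{(z,x)\in\G:\ kR\cdot\PP(G(z)^c\mid\F_m)(x)>\eta\bigr\}.
\]
By L\'evy's zero--one law the last term tends to $0$ as $m\to\infty$. Hence $Q(\mathcal N)=0$. By Lemma~\ref{lem:count} and Fubini's theorem, the pairs $(x,c_x(z))$ with $(z,x)\in\mathcal N$ form a null set.

It suffices to prove the theorem when $H(W^\circ)<\infty$. Then $W^\circ$ is covered by countably many compact sets $E_i$ of finite measure and a Borel null set. Take the strategies above for all sets $E=E_i\cap[p]$ and all integers $R$.

For almost every $(x,y)$, the fibre $c_x^{-1}(y)$ misses the null set and meets each $E_i$ in a finite set, by Lemma~\ref{lem:count}. For almost every $(x,y)$ the martingales $f_n(x,y)$ of all the $E_i$ are bounded. Suppose that such a $\sigma_{x,y}$ is not winning, and choose $z\in W^\circ$ with $c_x(z)=y$. Then $z$ is the only point of this fibre in some $E_i\cap[p]$, so $(z,x)$ lies in one of the countably many sets $\G$. Outside a further null set of pairs $(x,y)$, it does not lie in the corresponding $\mathcal N$. One of our strategies then produces $z$.
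\end{proof}

The same lemmas show that Corollary~\ref{cor:A} is stable, with no need for foresight.

\begin{proposition}\label{prop:stable}
Let $Z$ be finite with Kraft sum $1$, and let $W=\bigcup_{p\in Z}[p]$. Suppose that a random arithmetic strategy is winning with probability $\delta>0$. Then Player 1 has an ordinary strategy that wins against independent uniform moves with probability at least $1-9\sqrt{k\delta}$.
\end{proposition}

\begin{proof}
Take $E=W^\circ$ and $R=2$. Then $1-\delta\le\nu(E)\le1$, and $\delta_x=\nu(E)-\lambda(c_x(E))$ has mean at most $\delta$. Applying Lemma~\ref{lem:count} to $E\setminus F$ gives $\nu(F)-\lambda(c_x(F))\le\delta_x$ for Borel $F\subseteq E$.

For fixed $x$, let $F$ be the set of plays that violate a given one of the two conditions defining $\G$. Then $\nu(F)\ge2\lambda(c_x(F))$. For the first condition this follows by summing over the maximal balls on which $f_n>2$, and for the second it follows from Lemma~\ref{lem:count}. Thus $\nu(F)\le2\delta_x$ in both cases, and $Q(\G^c)\le4\delta$.

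Put $t=\sqrt{\delta/k}<1$. Outside a set of plays of measure at most $4\delta/t$ we have $\PP(G(z)^c)\le t$, and then $\theta_{j,0}\le2kt$ for all $j$ by Lemma~\ref{lem:alt}. Lemma~\ref{lem:graph} with $m=0$ gives an ordinary strategy consistent with every play of a set $\Gamma\subseteq W$, where
\[
H(\Gamma)\ge1-\delta-4\delta/t-4kt\ge1-9\sqrt{k\delta}.
\]
Against uniform moves, each position $p$ consistent with this strategy is reached with probability $k^{-|p|}$. So the play lies in the compact set $\Gamma$ with probability at least $H(\Gamma)$.
\end{proof}

\section{Sums of Few Characters}\label{sec:char}

The foresight in Section~\ref{sec:finite} came from L\'evy's law, which gives no rate. To obtain a bound we use the fact that a short sum of well separated characters is rarely small. This is in the spirit of the Tur\'an--Nazarov inequality \cite{Na}. The use of the pigeonhole principle below follows the treatment of sparse polynomials in \cite{CF}.

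\begin{lemma}\label{lem:turan}
For positive integers $R,J,N$ there is $\gamma\in(0,1]$ with the following property. Let $\chi_1,\dots,\chi_r$, $r\le R$, be characters of a compact abelian group, with $\chi_\rho^N=1$. Suppose that $\chi_\rho/\chi_{\rho'}$ has order greater than $R^2(5RJ)^R$ whenever $\rho\ne\rho'$. Then for all complex $w_1,\dots,w_r$, the set
\[
\Bigl\{u:\ \Bigl|\sum_\rho w_\rho\chi_\rho(u)\Bigr|<\gamma\max_\rho|w_\rho|\Bigr\}
\]
has Haar measure at most $R/J$.
\end{lemma}

\begin{proof}
Divide the circle into $5RJ$ equal arcs. On some set of measure at least $(5RJ)^{-R}$, each $\chi_\rho$ stays in a single arc. Translating this set by one of its points, we see that the elements $h$ with $|\arg\chi_\rho(h)|<\pi/(2RJ)$ for all $\rho$ have measure at least $(5RJ)^{-R}$. The elements at which two of the characters coincide have smaller measure. So we can fix such an $h$ for which the numbers $\omega_\rho=\chi_\rho(h)$ are distinct.

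Let $0\le i_1<\dots<i_r<J$. Up to sign, $\det(\omega_\rho^{i_l})$ is the Vandermonde determinant of the $\omega_\rho$ times a Schur polynomial in them. That polynomial is nonzero, has nonnegative coefficients, and has degree less than $RJ$. Each of its monomials thus has positive real part at $(\omega_\rho)$, and the matrix is invertible.

The $\omega_\rho$ are $N$th roots of unity, so only finitely many such matrices occur. Hence there is $\gamma=\gamma(R,J,N)\in(0,1]$ such that all of them satisfy
\[
\max_l\Bigl|\sum_\rho v_\rho\omega_\rho^{i_l}\Bigr|\ge\gamma\max_\rho|v_\rho|\qquad(v\in\mathbb C^r).
\]
Take $v_\rho=w_\rho\chi_\rho(u)$. For every $u$, fewer than $r$ indices $0\le i<J$ put $u+ih$ in the set under consideration. Averaging over $u$ finishes the proof.
\end{proof}

The following observation is the only place where the carries matter.

\begin{lemma}\label{lem:order}
Let $0\le D\le L\le n$, and let $\chi$ be a character of $k^{n-L}\ZZ_k/k^{n+1}\ZZ_k$ with $\chi(k^n)\ne1$. Then $\chi(k^{n-D})$ has order at least $2^{D+1}$.
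\end{lemma}

\begin{proof}
The order divides $k^{D+1}$ and does not divide $k^D$. So some prime factor of $k$ occurs in it with exponent greater than $D$.
\end{proof}

\section{Bounded Foresight}\label{sec:main}

We now prove Theorem~\ref{thm:C}. Player 1 is misled when an alternative move looks good for many rounds and then fails. At the moment of failure, the projection of that alternative oscillates. The projection of the whole winning set is a martingale, and it can oscillate only a bounded number of times on average. The difficulty is that the oscillations of different alternatives may cancel. We use Section~\ref{sec:char} to show that most small changes of $x$ destroy such a cancellation.

\subsection{The Measure and the Parameters}

We may assume that $W$ is nonempty. Let $E$ be the closure of $W^\circ$, and call a position \emph{live} if it is a prefix of a play in $E$. For live $p$, let $\kappa_p$ be the supremum of the Kraft sums of prefix-free sets of live positions extending $p$. Then $k^{-|p|}\le\kappa_p\le K$, and $\kappa_p$ is at least the sum of $\kappa_q$ over the live one-round extensions $q$ of $p$.

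Start with mass $K$ at the root, and divide the mass of each position among these extensions in proportion to $\kappa_q$. We obtain a measure $\nu$ on $E$ with
\begin{equation}\label{eq:lower}
\nu(E)=K,\qquad \nu([p])\ge k^{-|p|}\quad\text{for every live }p.
\end{equation}
Covering a Borel set by disjoint sets $[p]$ with $p$ live, and using outer regularity, we get
\begin{equation}\label{eq:proj}
\lambda(c_x(F))\le\nu(F)\qquad\text{for Borel }F\subseteq E .
\end{equation}

Put
\[
R=\lceil3K/\varepsilon\rceil,\quad \delta=R^{-2},\quad J=2R^3,\quad D=\bigl\lceil\log_2\bigl(R^2(5RJ)^R\bigr)\bigr\rceil,\quad L=RD,\quad m=2L+1 .
\]
Then $m=O(R^2\log R)$, as required, and $R/J=\delta/2$. Let $\gamma$ be given by Lemma~\ref{lem:turan} with $N=k^{L+1}$, and define
\[
\alpha_1=\tfrac12,\qquad \alpha_{i+1}=\frac{\gamma\,\alpha_i}{R\,k^{L+1}} .
\]

In this section we put
\[
\G=\{(z,x)\in E\times\Omega:\ \sup_nf_n(x,c_x(z))\le R\},\qquad G(z)=\{x:(z,x)\in\G\}.
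\]
By \eqref{eq:lower}, for $(z,x)\in\G$ and every $n$,
\begin{equation}\label{eq:few}
\#\{p\text{ live}:\ |p|=n,\ c_x(z)\in c_x([p])\}\le R .
\end{equation}

Let $G_{R+1}(z)=G(z)$. For $i=R,\dots,1$, let $G_i(z)$ be the set of $x\in G_{i+1}(z)$ such that $G_{i+1}(z)$ has density at least $\delta$ in every cell containing $x$. Summing over the maximal cells of smaller density gives $\PP(G_{i+1}(z)\setminus G_i(z))\le\delta$. So the Borel set $\G_1=\{(z,x):x\in G_1(z)\}$ satisfies
\begin{equation}\label{eq:G1}
Q(\G\setminus\G_1)\le R\delta K\le\varepsilon/3 .
\end{equation}

\subsection{Oscillations}

Fix $z\in E$, $x\in\Omega$ and $n\ge2L$. Let $U=k^{n-L}\ZZ_k/k^{n+1}\ZZ_k$, a cyclic group of order $k^{L+1}$. For a position $q$, for $l\in\{n,n+1\}$ and for $v\in U$, put
\[
\varphi_q^{\,l}(v)=k^l\,\nu\{z'\in[q]:\ c_x(z')-c_x(z)\equiv v\bmod k^l\},\qquad d_q=\varphi_q^{\,n+1}-\varphi_q^{\,n}.
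\]
The function $d_q$ has mean zero on every coset of the subgroup generated by $k^n$.

For $0\le j\le n-2L$, let $P_j$ be the set of live positions $p$ that extend $z|j$, have $n-L$ rounds, and satisfy $c_x(z)\in c_x([p])$. Only plays extending a member of $P_j$ contribute to $d_{z|j}$. The sets $P_j$ are nonempty and shrink as $j$ grows. By \eqref{eq:few}, $|P_j|\le R$ when $x\in G(z)$. Finally, put
\[
O_{j,n}(z,x)=\max_{v\in U}|d_{z|j}(v)| .
\]
We first bound the oscillations of the whole game, which correspond to $j=0$.

\begin{lemma}\label{lem:square}
For every $\alpha>0$,
\[
\sum_{n\ge2L}Q\{(z,x)\in\G:O_{0,n}(z,x)\ge\alpha\}\le(k^{L+1}R)^3\alpha^{-2}.
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $\tau(y)$ be the first $n$ with $f_n(x,y)>R$. Since $f_0=K\le R$, the martingale stopped at $\tau+L$ is bounded by $k^{L+1}R$. Its increments are orthogonal, so
\[
\sum_n\int_{\{\tau>n-L\}}(f_{n+1}-f_n)^2\,d\lambda\le(k^{L+1}R)^2 .
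\]
Suppose that $(z,x)\in\G$ and $O_{0,n}(z,x)\ge\alpha$. Let $V$ be the ball of level $n-L$ around $c_x(z)$. Then $\tau>n-L$ on $V$, and $|f_{n+1}-f_n|\ge\alpha$ on some ball of level $n+1$ inside $V$. Hence
\[
\nu(c_x^{-1}(V))\le R\lambda(V)\le Rk^{L+1}\alpha^{-2}\int_V(f_{n+1}-f_n)^2\,d\lambda .
\]
Sum over the balls $V$ that occur and over $n$, and integrate in $x$.
\end{proof}

Next we pass from an oscillation of a subgame to an oscillation of the whole game. Define
\[
B_i(z,n)=\{x:\ O_{j,n}(z,x)\ge\alpha_i\text{ and }|P_j|\ge i\text{ for some }0\le j\le n-2L\}.
\]

\begin{lemma}\label{lem:step}
Fix $z\in E$, $n\ge2L$ and $1\le i\le R$. Suppose that $x\in G_i(z)\cap B_i(z,n)$ and $O_{0,n}(z,x)<\alpha_i$. Then $x$ lies in a cell in which $G_{i+1}(z)\cap B_{i+1}(z,n)$ has density at least $\delta/2$.
\end{lemma}

\begin{proof}
Let $j$ be the least index witnessing $x\in B_i(z,n)$. Then $j\ge1$ and $O_{j-1,n}<\alpha_i\le O_{j,n}$. So $d_{z|(j-1)}\ne d_{z|j}$, which forces $P_{j-1}\ne P_j$. Writing $P=P_{j-1}$, we have $i+1\le|P|\le R$.

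\medskip\noindent\emph{Step 1: grouping the positions.}
The number of distinct $t$-round prefixes of members of $P$ is nondecreasing in $t$ and lies between $1$ and $R$. It therefore takes the same value at two consecutive terms of the progression $j-1,\ j-1+D,\ \dots,\ j-1+RD$. Let $t$ be the larger of these terms, and let $q_1,\dots,q_r$ be the $t$-round prefixes. Then
\[
j\le t\le j-1+L<n-L,
\]
and any two of the $q_\rho$ already differ within their first $t-D$ rounds.

Since $t\ge j$, the function $d_{z|j}$ on $U$ is the sum of some of the $d_{q_\rho}$. So one of these has maximum modulus at least $\alpha_i/R$. Write $\hat d(\chi)=|U|^{-1}\sum_v d(v)\overline{\chi(v)}$. By Fourier inversion, some character $\chi$ of $U$ satisfies
\begin{equation}\label{eq:coef}
\max_\rho|\hat d_{q_\rho}(\chi)|\ge\frac{\alpha_i}{Rk^{L+1}} .
\end{equation}
By the mean zero property, $\chi(k^n)\ne1$.

\medskip\noindent\emph{Step 2: moving the groups.}
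Let $I$ be the cell consisting of the points $x'=x+k^{n+1-t}u$, $u\in\Omega$. If $z'$ extends $z|(j-1)$, then replacing $x$ by $x'$ changes $c_x(z')-c_x(z)$ by
\[
k^{n+1-t}\sum_{l\ge j-1}k^l\bigl(u(a'_l)-u(a_l)\bigr).
\]
This is divisible by $k^{n-L}$, because $t\le j-1+L$. So the set $P_{j-1}$ is the same for all $x'\in I$. Modulo $k^{n+1}$, the change depends only on the first $t$ rounds of $z'$. For $z'\in[q_\rho]$ it therefore equals $h_\rho(u)$, where $h_\rho:\Omega\to U$ is a continuous homomorphism.

Let $d'$ denote the function $d_{z|(j-1)}$ computed at $x'$. We have shown that
\[
d'(v)=\sum_\rho d_{q_\rho}(v-h_\rho(u)),\qquad\text{so}\qquad
\hat d'(\chi)=\sum_\rho\hat d_{q_\rho}(\chi)\,\chi_\rho(u),
\]
where $\chi_\rho=\overline{\chi\circ h_\rho}$ and the $d_{q_\rho}$ are computed at $x$.

\medskip\noindent\emph{Step 3: the groups rarely cancel.}
Let $\rho\ne\rho'$. The positions $q_\rho$ and $q_{\rho'}$ first differ in some round $e\le t-D-1$. They have the same codeword under $c_x$, so they fork. By Lemma~\ref{lem:fork}, the image of $h_\rho-h_{\rho'}$ is generated by $k^{n+1-t+e}$, and hence contains $k^{n-D}$. By Lemma~\ref{lem:order}, $\chi_\rho/\chi_{\rho'}$ has order at least $2^{D+1}>R^2(5RJ)^R$.

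Lemma~\ref{lem:turan} and \eqref{eq:coef} now show that, outside a subset of $I$ of density at most $\delta/2$,
\[
O_{j-1,n}(z,x')\ge|\hat d'(\chi)|\ge\frac{\gamma\alpha_i}{Rk^{L+1}}=\alpha_{i+1}.
\]
Since $|P_{j-1}|\ge i+1$ throughout $I$, all these $x'$ lie in $B_{i+1}(z,n)$. Finally, $G_{i+1}(z)$ has density at least $\delta$ in $I$, because $x\in G_i(z)$.
\end{proof}

\begin{corollary}\label{cor:sum}
There is a constant $C_1=C_1(k,R)$ such that
\[
\sum_{n\ge2L}Q\{(z,x)\in\G_1:x\in B_1(z,n)\}\le C_1 .
\]
\end{corollary}

\begin{proof}
Fix $z$ and $n$, and omit them from the notation for $G$, $G_i$ and $B_i$. The maximal cells supplied by Lemma~\ref{lem:step} are disjoint. As $\alpha_i\ge\alpha_R$ for $i\le R$, we obtain
\[
\PP(G_i\cap B_i)\le\PP\bigl(G\cap\{O_{0,n}\ge\alpha_R\}\bigr)+\frac2\delta\,\PP(G_{i+1}\cap B_{i+1}).
\]
By \eqref{eq:few}, $G_{R+1}\cap B_{R+1}$ is empty. Iterating gives
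\[
\PP(G_1\cap B_1)\le R(2/\delta)^R\,\PP\bigl(G\cap\{O_{0,n}\ge\alpha_R\}\bigr).
\]
Integrate in $z$, sum over $n$, and apply Lemma~\ref{lem:square}.
\end{proof}

\subsection{The Strategies}

Call round $j$ \emph{doubtful} for $(z,x)$ if some $z'\in E$ forks from $z$ in round $j$ and satisfies $c_x(z')\equiv c_x(z)\pmod{k^{j+m}}$. Let $X(z,x)$ be the number of doubtful rounds.

\begin{lemma}\label{lem:doubt}
We have $\int_{\G_1}X\,dQ\le R(K+C_1)$.
\end{lemma}

\begin{proof}
Let $(z,x)\in\G$. For a doubtful round $j$, let $n(j)\ge j+m$ be the supremum of those $n$ for which some $z'\in E$ forks from $z$ in round $j$ and satisfies $c_x(z')\equiv c_x(z)\pmod{k^n}$. Different rounds $j$ with $j<n\le n(j)$ give different positions in \eqref{eq:few}. So each value of $n(j)$, including $\infty$, is taken at most $R$ times.

Suppose that $n=n(j)$ is finite. The definition of $n(j)$, together with \eqref{eq:lower} and Lemma~\ref{lem:fork}(1), gives
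\[
\varphi^{\,n}_{z|j}(0)-\varphi^{\,n}_{z|(j+1)}(0)\ge1,\qquad
\varphi^{\,n+1}_{z|j}(0)-\varphi^{\,n+1}_{z|(j+1)}(0)=0 .
\]
Hence $O_{j,n}\ge\frac12$ or $O_{j+1,n}\ge\frac12$. Since $j+1\le n-2L$, this shows that $x\in B_1(z,n)$. Therefore
\[
X(z,x)\le R+R\cdot\#\{n\ge2L:x\in B_1(z,n)\},
\]
and Corollary~\ref{cor:sum} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Let $M=\lceil3R(K+C_1)/\varepsilon\rceil$. By \eqref{eq:G1}, Lemma~\ref{lem:doubt} and Markov's inequality, the set $\mathcal B=\{(z,x)\in\G:X(z,x)>M\}$ has $Q(\mathcal B)\le2\varepsilon/3$. By \eqref{eq:proj}, the pairs $(x,c_x(z))$ with $(z,x)\in\mathcal B$ have probability at most $2\varepsilon/3$. By the maximal inequality, the pairs $(x,y)$ with $\sup_nf_n(x,y)>R$ have probability at most $K/R\le\varepsilon/3$. Discard both sets. For every remaining pair $(x,y)$, every $z\in E$ with $c_x(z)=y$ has at most $M$ doubtful rounds.

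To each word $w\in\A^M$ we attach a strategy $s_w$ with foresight $m$. It lists the moves that lead to a live member of the current $m$-view. If there is exactly one, it plays that move. If there are several, it plays the next unused letter of $w$. If there are none, or if it needs a letter and $w$ is used up, it plays $0$.

Suppose that $(x,y)$ was not discarded and that $\sigma_{x,y}$ is not winning. Choose $z\in W^\circ$ with $c_x(z)=y$. At each position $z|j$ the move of $z$ is listed, and another move is listed exactly when round $j$ is doubtful. Let $w$ begin with the moves of $z$ in its doubtful rounds. Then $s_w$ produces $z$ against $\sigma_{x,y}$, and $z\in W$.
\end{proof}

\section{Further Discussion}\label{sec:further}

We give four examples that limit possible improvements. Two of them use the following consequence of Lemma~\ref{lem:fork}. For every probability measure $\nu$ on plays,
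\begin{equation}\label{eq:second}
\iint f_n^2\,d\lambda\,d\PP=k^n\sum_{|p|=n}\nu([p])^2+\sum_{j<n}k^j\,(\nu\times\nu)\{\text{pairs that fork in round }j\}.
\end{equation}
By the Cauchy--Schwarz inequality, the probability that $f_n>0$ is at least the reciprocal of this quantity.

\begin{example}[Foresight is needed]
Let $k=2$, and let $W$ consist of the plays with $a_n=b_n=0$ for all odd $n$. Then $\kappa^*(W)\le2$. If $x(1)-x(0)\equiv2\pmod4$, the numbers $b+x(a)$ represent all residues modulo $4$, so $c_x(W)=\ZZ_2$. Thus at least a quarter of the arithmetic strategies are not winning. Against an ordinary strategy, however, the moves of a random $\sigma_{x,y}$ are independent and uniform, and Player 1 wins with probability zero.
\end{example}

\begin{example}[Size cannot replace packing size in Theorem~\ref{thm:C}]
Let $Z$ consist of the positions with $3N$ rounds in which $a_n=0$ for $n\ge N$ and $b_{2N+n}=a_n$ for $n<N$. Its Kraft sum is $1$. For a measure that is uniform on $Z$, the quantity \eqref{eq:second} with $n=3N$ is at most $2$. So at least half of the arithmetic strategies are not winning. A strategy with foresight at most $N$ chooses $a_0,\dots,a_{N-1}$ without seeing digits $2N,\dots,3N-1$ of $y$. It therefore wins with probability at most $k^{-N}$.
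\end{example}

\begin{example}[Dimension $1/2$ is not enough in Theorem~\ref{thm:B}]
Define a closed set $W$ by two requirements: $a_n=0$ unless $n=i^2$ with $3\nmid i$, and $b_n=0$ whenever $n=i^2$ with $i$ a positive multiple of $3$. There are $k^{n+e(n)}$ prefixes with $n$ rounds, where $e(n)=\sqrt n/3+O(1)$. So $W$ has dimension $1/2$.

For the uniform measure on $W$, the quantity \eqref{eq:second} is at most $k^{-e(n)}+\sum_ik^{-e(i^2)}$, which is bounded. By compactness, $y\in c_x(W)$ with positive probability. But the gaps between the squares tend to infinity. A strategy with finite foresight therefore meets each sufficiently late requirement on $b_n$ with conditional probability at most $1/k$, and it wins with probability zero.
\end{example}

\begin{example}[The carries are needed in Theorem~\ref{thm:C}]\label{ex:carry}
Let $k=2$, and replace $\ZZ_2$ by $\mathbb F_2[[t]]$ and $k^n$ by $t^n$ in the definition of $c_x$. Lemma~\ref{lem:fork} remains valid, and so do the proofs of Theorems~\ref{thm:A} and~\ref{thm:B}.

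Divide the rounds into blocks of length $\ell\ge2$. Let $W$ require that, in each block, all moves of Player 1 after her first are $0$, and the last move of Player 2 equals the first move of Player 1. The uniform measure on $W$ gives each prefix $p$ mass at least $2^{-|p|-1}$, so $\kappa^*(W)\le2$.

Suppose that the coefficient of $t^{\ell-1}$ in $x(1)-x(0)$ vanishes, which happens with probability $1/2$. Then the last digit of $c_x(z)$ in a block is the first move of that block plus a quantity determined by $x$ and the earlier blocks. The other digits can be set freely by the moves of Player 2. So $c_x$ maps $W$ onto $\mathbb F_2[[t]]$. Yet for these $x$, a strategy with foresight less than $\ell$ must guess an unseen digit of $y$ in every block, and it wins with probability zero. Since $\ell$ is arbitrary, no bound on the foresight exists.
\end{example}

We end with the geometric form of the main theorem. For a prime $p$ and $\xi\in\ZZ_p$, let $\pi_\xi(a,b)=b+\xi a$ on $\ZZ_p^2$.

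\begin{corollary}
Let $K\ge1$, $0<\varepsilon<1$, and let $E\subseteq\ZZ_p^2$ be compact. Suppose that every family of disjoint balls of $\ZZ_p^2$ meeting $E$ has total diameter at most $K$, and that $\int_{\ZZ_p}\lambda(\pi_\xi(E))\,d\xi\ge2\varepsilon$. Let $m$ and $M$ be as in Theorem~\ref{thm:C} for $k=p$. Then there are $\xi\in\ZZ_p$ and a $p^m$-Lipschitz map $g:\ZZ_p\to\ZZ_p^2$ with $\pi_\xi\circ g=\mathrm{id}$ such that $\lambda\{y:g(y)\in E\}\ge\varepsilon p^{-M}$.
\end{corollary}

\begin{proof}
Identify plays with points of $\ZZ_p^2$ through their digits. Replace $\Omega$ by the module of maps $a\mapsto\xi a$, so that $c_x=\pi_\xi$. Distinct digits differ by a unit, so Lemma~\ref{lem:fork} holds for this module, and Section~\ref{sec:main} applies without change. We have $\kappa^*(E)\le K$. So for some $\xi$, one strategy on the list beats $\sigma_{\xi,y}$ for a set of $y$ of measure at least $\varepsilon p^{-M}$. Let $g(y)$ be the play that this strategy produces against $\sigma_{\xi,y}$. Its first $n$ rounds depend only on $y\bmod p^{n+m}$.
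\end{proof}

The hypothesis on balls holds for every Ahlfors $1$-regular set, with $K$ depending on the regularity constant. Thus the analogue of D\k{a}browski's theorem holds in the $p$-adic plane, while Example~\ref{ex:carry} shows that the corresponding statement about games fails over $\mathbb F_2[[t]]$. We have not tried to optimize $M$, and we do not know the true order of the foresight $m$ in terms of $K$ and $\varepsilon$.

\end{document}
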